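# Exact Solutions of the Pessimistic Bilevel Problem: A Growth Dichotomy for Borel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

For pessimistic bilevel problems with a convex lower level, passing to ε-optimal responses yields the infimum and a minimal point of the closure of the leader's objective. We ask whether some method can instead return an exact solution whenever one exists. We admit every method that is Borel measurable in the data, so that exact global solvers for continuous problems and countably many nested limits are allowed.

The answer is negative already for one leader variable, one follower variable, a linear upper level objective and a jointly convex $C^\infty$ lower level objective. Even if the solution is unique, no method locates it with a smaller worst case error than the midpoint of the leader's interval does. Solvability itself is not a Borel property.

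For continuously differentiable data we then determine exactly which growth conditions remove this obstruction. Fix an arbitrary family of growth functions, and suppose that the lower level obeys one of them at some solution. If the family has a common minorant up to constant factors, then all accumulation points of an explicit scheme are exact solutions, without lower semicontinuity of the leader's objective. If it has none, the lower bound persists.

**Keywords:** Pessimistic bilevel programming, existence of solutions, error bounds, lower bounds, Borel selections

## 1 Introduction

In a bilevel problem a leader selects $x\in X\subseteq\mathbb R^n$, and a follower reacts by minimizing $f(x,\bullet)$ over a set $M(x)\subseteq\mathbb R^p$. Let $\varphi(x)$ and $S(x)$ be the follower's optimal value and optimal point set. A pessimistic leader with objective $F$ faces the problem

$$\underset{x\in X}{\text{minimize}}\quad \psi(x)\triangleq\max_{y\in S(x)}F(x,y). \tag{PBP}$$

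Its infimum need not be attained [16]. The established remedy [15, 19] is to use $S_\varepsilon(x)\triangleq\{y\in M(x)\mid f(x,y)\le\varphi(x)+\varepsilon\}$ and to solve

$$\underset{x\in X}{\text{minimize}}\quad \psi_\varepsilon(x)\triangleq\max_{y\in S_\varepsilon(x)}F(x,y). \tag{PBP$_\varepsilon$}$$

Under moderate convexity assumptions, Lampariello, Sagratella and Stein [13] turn (PBP$_\varepsilon$) into a single-level problem. They prove that, as $\varepsilon\searrow0$, its solutions accumulate at minimal points of the lower semicontinuous hull $\operatorname{cl}\psi$ [13, Theorem 3.5]. Such a point may fail to solve (PBP) even if (PBP) is solvable. The subject of this paper is whether the closure can be removed from that theorem, by this or any other method.

Part of the literature accepts limits of perturbed solutions as a substitute solution concept [14]. Recent methods and reformulations that aim at true solutions assume that $\psi$ is lower semicontinuous; see [2], [7, Theorem 2], [17, Assumption 3] and the survey in [18, section 2]. On the negative side, Chen, Xu and Zhang [8] show that zero-respecting algorithms may fail to find stationary points in finite time when the lower level is merely convex. Closest to our work, Bolte, Le, Pauwels and Vaiter [5] realize very general semicontinuous functions as value functions of $C^\infty$ bilevel problems. We share with them the use of flat smooth functions. Our lower bound concerns convex data, and it applies to methods with unlimited access to these data and unlimited time.

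In section 2 we state the assumptions and define growth conditions. In section 3 we show that, for any one prescribed growth function, a modification of (PBP$_\varepsilon$) recovers exact solutions. Section 4 contains the main result: every Borel method has a threshold growth function, and it fails under *each* growth condition that does not dominate this threshold. In section 5 the two results are combined into a necessary and sufficient condition. Section 6 comments on their scope, and the appendix proves the proposition that produces the threshold.

Several tools come from descriptive set theory. It is classical that Borel sets may lack Borel selections [4], whereas lower semicontinuous minimization over compact sets admits them [6]. The rank argument for trees with a unique branch is also classical, cf. [1]. The appendix uses a pruning device from the Hurewicz-type theorems in [10, 12]. What we add is an encoding of trees by convex bilevel problems with adjustable growth, and the resulting threshold theorem. The latter needs no definability assumption on the family of growth functions.

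We write $\mathbb N=\{1,2,\dots\}$. For Polish spaces, Borel classes and analytic sets we refer to [11].

## 2 Blanket assumptions and growth conditions

We work in the setting of [13, section 2]. The functions $F$ and $f$ are continuously differentiable, and $X$ is nonempty and compact. The mapping $M$ is continuous relative to $X$ and locally bounded, with nonempty convex values on $X$. The function $F$ is convex in $x$ and concave in $y$, and $f$ is convex in $y$.

Put $v\triangleq\inf_X\psi$ and $v_\varepsilon\triangleq\min_X\psi_\varepsilon$. By [13, section 3 and appendix A],

$$\psi_\varepsilon\text{ is continuous on }X\text{ for }\varepsilon>0,\qquad \psi_\varepsilon(x)\searrow\psi(x)\ \text{ and }\ v_\varepsilon\searrow v\ \text{ as }\varepsilon\searrow0. \tag{1}$$

A *solution* is always a global minimal point of (PBP).

**Definition 2.1** A *gauge* is a function $\gamma:[0,1]\to[0,1]$ with $\gamma(0)=0$ such that $\gamma(t)/t$ is positive and nondecreasing on $(0,1]$. A gauge $\gamma$ *dominates* a gauge $\gamma_0$ if $\gamma\ge c\gamma_0$ for some $c>0$. The lower level has *$\gamma$-growth at $x$* if, for some $c>0$,

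$$f(x,y)-\varphi(x)\ge c\,\gamma\big(\operatorname{dist}(y,S(x))\big)\quad\text{for all }y\in M(x)\text{ with }\operatorname{dist}(y,S(x))\le1. \tag{2}$$

For a set $\Gamma$ of gauges, $\mathcal C(\Gamma)$ is the class of problems that have a solution at which the lower level has $\gamma$-growth for some $\gamma\in\Gamma$.

Domination only needs to be checked near $t=0$. Condition (2) is imposed at a single unknown point and with an unknown constant.

The monotonicity of $\gamma(t)/t$ reflects the convexity of the lower level. Indeed, for each $x$, convexity and compactness show that

$$t\mapsto\min\big\{t,\ \inf\{f(x,y)-\varphi(x)\mid y\in M(x),\ \operatorname{dist}(y,S(x))=t\}\big\}$$

is a gauge. Hence, if $\Gamma$ consists of all gauges, then $\mathcal C(\Gamma)$ consists of all solvable problems.

## 3 How to recover exact solutions

Even for polynomial data with quadratic growth, (PBP$_\varepsilon$) can lead to the worst feasible point.

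**Example 3.1** Let $X=[0,1]$, $q(x)=x^2(1-x)$, $M(x)=[q(x),q(x)+1]\times[0,1]$ and

$$F(x,y)=y_1+y_2,\qquad f(x,y)=xy_1+(1-x)y_2+y_2^2 .$$

Then $\psi(0)=1$ and $\psi=q$ on $(0,1]$. The unique solution is $x=1$, and (2) holds there with $\gamma(t)=t^2$.

For $\varepsilon\le1/8$, the choice $x=\varepsilon^{1/3}$ gives $v_\varepsilon\le x^2+\varepsilon/x+2\varepsilon\le4\varepsilon^{2/3}$. Now fix $\delta>0$ and let $x\ge\delta$. If $1-x\ge\sqrt\varepsilon$, then $\psi_\varepsilon(x)\ge\delta^2\sqrt\varepsilon$. Otherwise $(q(x),\sqrt\varepsilon/2)\in S_\varepsilon(x)$, so that $\psi_\varepsilon(x)\ge\sqrt\varepsilon/2$. Thus the optimal points of (PBP$_\varepsilon$) converge to $0$, the unique maximal point of $\psi$. □

This is repaired by keeping the earlier tolerances in the problem. Given positive $\varepsilon_j\searrow0$, consider

$$\underset{x\in X}{\text{minimize}}\quad \Psi_k(x)\triangleq\max_{1\le j\le k}\ j\,\big(\psi_{\varepsilon_j}(x)-v_{\varepsilon_k}\big). \tag{P$_k$}$$

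By (1), this problem has an optimal point $x^k$. Let $\tau_k$ be its optimal value.

**Proposition 3.2** *The following assertions hold:*

*(i) every accumulation point of $(x^k)$ minimizes $\operatorname{cl}\psi$ on $X$;*

*(ii) if $\sup_k\tau_k<\infty$, then every accumulation point of $(x^k)$ solves* (PBP)*;*

*(iii) if $\varepsilon_j=\gamma(1/j)$ for a gauge $\gamma$ and the problem belongs to $\mathcal C(\{\gamma\})$, then $\sup_k\tau_k<\infty$.*

**Proof.** (i) For each $x\in X$ we have $\tau_k/k\le\max_{j\le k}(j/k)(\psi_{\varepsilon_j}(x)-v)$, and the right-hand side tends to $\psi(x)-v$ by (1). Hence $\limsup_k\tau_k/k\le0$. Since $\psi(x^k)\le\psi_{\varepsilon_k}(x^k)\le v_{\varepsilon_k}+\tau_k/k$, it follows that $\psi(x^k)\to v=\min_X\operatorname{cl}\psi$. This proves the claim.

(ii) Let $\tau=\sup_k\tau_k$ and let $x^*$ be an accumulation point. For $k\ge j$ we have $\psi_{\varepsilon_j}(x^k)\le v_{\varepsilon_k}+\tau/j$. By (1), this gives $\psi(x^*)\le\psi_{\varepsilon_j}(x^*)\le v+\tau/j$ for every $j$.

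(iii) Let (2) hold at a solution $\widehat x$, with $c\le1$. Take $y\in S_{\varepsilon_j}(\widehat x)$, let $z$ be its projection onto $S(\widehat x)$, and put $d=\|y-z\|$. If $d>1/j$, then $y'=z+(y-z)/(jd)\in M(\widehat x)$ has distance $1/j$ from $S(\widehat x)$. Growth and convexity give

$$c\,\varepsilon_j\le f(\widehat x,y')-\varphi(\widehat x)\le\frac{\varepsilon_j}{jd}.$$

So $d\le1/(cj)$ in either case. With a Lipschitz constant $L$ of $F(\widehat x,\bullet)$ on $M(\widehat x)$, we obtain $\psi_{\varepsilon_j}(\widehat x)\le v+L/(cj)$. As $v\le v_{\varepsilon_k}$, this yields $\tau_k\le\Psi_k(\widehat x)\le L/c$. □

**Remark 3.3** Suppose that $f(x,\bullet)$ is real analytic and that $M(x)$ is described by finitely many real analytic inequalities. The Łojasiewicz inequality [3, Theorem 6.4] then gives (2) at each $x$, with $\gamma(t)=t^a$ for some $a\ge1$. All these gauges dominate $te^{-1/t}$. Hence the single choice $\varepsilon_j=e^{-j}/j$ recovers exact solutions of all solvable problems of this kind. □

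## 4 The lower bound

### 4.1 Model problems and methods

For $r\in\{1,\infty\}$, let $\mathcal F^r$ be the set of all $f\in C^r(\mathbb R^2)$ that are convex in $y$ and jointly convex on $[0,1]^2$. It is a Polish space under locally uniform convergence of the derivatives up to order $r$. We identify $f\in\mathcal F^r$ with the instance of (PBP) given by

$$X=[0,1],\qquad M(x)=[0,1],\qquad F(x,y)=y .$$

All blanket assumptions hold for these instances.

A *method* is a Borel map $A:\mathcal F^r\to[0,1]$. An *existence criterion* is a Borel set $D\subseteq\mathcal F^r$ that contains only solvable problems.

A method may adaptively evaluate $f$ and its derivatives, perform any Borel computation, solve problems such as (PBP$_\varepsilon$) globally with Borel tie-breaking, and take limits or lower limits. These steps may be nested to any countable depth. A map that is defined and Borel only on some class of instances extends to a method [11, Theorem 12.2], so it is covered as well.

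**Lemma 4.1** *For $\varepsilon>0$, the map $f\mapsto\psi_\varepsilon$ is continuous from $\mathcal F^r$ to $C([0,1])$.*

**Proof.** Let $|f-\widetilde f|\le\delta<\varepsilon/2$ on $[0,1]^2$. The $\varepsilon$-optimal sets of both functions lie between the sets $S_{\varepsilon-2\delta}(x)$ and $S_{\varepsilon+2\delta}(x)$ of $f$. Moving a point of the larger set towards a point of $S(x)$, by the fraction $4\delta/(\varepsilon+2\delta)$ of their distance, brings it into the smaller set. Hence the two value functions differ by at most $4\delta/\varepsilon$. □

Put $\chi_1(t)\triangleq1$ and $\chi_\infty(t)\triangleq e^{-1/t}$, with $\chi_\infty(0)=0$. If $\gamma$ is a gauge, then so is $\chi_r\gamma$.

**Theorem 4.2** *Let $r\in\{1,\infty\}$.*

*(i) For every method $A$ on $\mathcal F^r$ and every $\eta\in(0,1/2)$ there is a gauge $\gamma^*$ with the following property. For each gauge $\gamma$ that does not dominate $\gamma^*$, some $f\in\mathcal F^r$ has a unique solution $\widehat x$, has $\chi_r\gamma$-growth at $\widehat x$, and satisfies*

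$$|A(f)-\widehat x|>\tfrac12-\eta .$$

*(ii) For every existence criterion $D\subseteq\mathcal F^r$ there is a gauge $\gamma^*$ with the following property. For each gauge $\gamma$ that does not dominate $\gamma^*$, some $f\in\mathcal F^r\setminus D$ has a unique solution and has $\chi_r\gamma$-growth there.*

*(iii) The solvable problems form a complete analytic subset of $\mathcal F^r$. In particular, this set is not Borel.*

The gauge $t\gamma^*(t)$ does not dominate $\gamma^*$. Therefore (i) shows that every method has worst case error at least $1/2$ on the uniquely solvable problems in $\mathcal F^\infty$. The constant method $A\equiv1/2$ attains this bound.

### 4.2 Encoding trees by convex lower levels

Fix $r$ and $\eta$. Let $\Sigma$ be the set of finite sequences in $\mathbb N$, including the empty one. We write $|s|$ for the length of $s$, $si$ for $s$ followed by $i$, and $\beta|m$ for the first $m$ entries of $\beta\in\mathbb N^{\mathbb N}$.

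A *tree* is a nonempty set $T\subseteq\Sigma$ that is closed under taking initial segments. A *branch* of $T$ is a sequence $\beta$ with $\beta|m\in T$ for all $m$. The set of trees carries the topology of $\{0,1\}^\Sigma$. The tree

$$T_*\triangleq\{\emptyset\}\cup\{s\ne\emptyset\mid |s|\le s_1\}$$

has arbitrarily long nodes, but $\beta|m\notin T_*$ for $m>\beta_1$. Hence $T\cup T_*$ and $T$ always have the same branches.

*Intervals.* For $s\neq\emptyset$ choose nonempty open intervals $I_s$, with closed middle thirds $J_s$, as follows. The intervals $I_{(i)}$, $i\in\mathbb N$, are pairwise disjoint and lie in $(0,\eta)$ for odd $i$ and in $(1-\eta,1)$ for even $i$. The intervals $I_{si}$, $i\in\mathbb N$, are pairwise disjoint and lie in $J_s$. For $\beta\in\mathbb N^{\mathbb N}$, let $x_\beta$ be the unique point of $\bigcap_mJ_{\beta|m}$.

Choose $C^\infty$ functions $b_s:\mathbb R\to[0,1]$ that equal $1$ on $J_s$ and vanish outside $I_s$. Put $b_\emptyset\equiv1$.

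*Profiles.* For $\theta\in(0,1/4]$, let $\rho_\theta(y)=0$ if $y\le\theta$, and otherwise

$$\rho_\theta(y)=\int_\theta^y\exp\Big(u-1-\frac{\kappa}{u-\theta}\Big)\,du,\qquad\text{where }\kappa=\begin{cases}\theta&\text{if }r=1,\\ 1/4&\text{if }r=\infty.\end{cases}$$

Each $\rho_\theta$ is $C^\infty$, convex, and positive exactly on $(\theta,\infty)$. Each of its derivatives of finite order at most $r$ is bounded on bounded sets, uniformly in $\theta$. For $r=1$ this follows from $0\le\rho_\theta'(y)\le e^{y-1}$. For $r=\infty$ it holds because $\rho_\theta'$ is $e^{y-1}$ times a translate of a fixed smooth function.

For $y\le1$ we have

$$0\le\rho_\theta(y)\le1,\qquad \rho_\theta'(y)^2\le\rho_\theta'(y)\le\rho_\theta''(y). \tag{3}$$

For $4\theta\le y\le1$ we have $y/2-\theta\ge y/4$, and hence

$$\rho_\theta(y)\ge\frac y2\,\rho_\theta'\Big(\frac y2\Big)\ge\frac y2\exp\Big(-1-\frac{4\kappa}y\Big)\ge\frac{y\,\chi_r(y)}{15}. \tag{4}$$

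*Weights.* Enumerate $\Sigma$ by $\mathbb N$, and let $s$ be the $k$-th element. Put $U_{s,\theta}(x,y)=b_s(x)^2\rho_\theta(y)$. Choose $N_s\in\mathbb N$, **independently of $\theta$**, such that

(W1) the derivatives of $U_{s,\theta}/N_s$ of orders $0,\dots,\min\{r,k\}$ are bounded by $2^{-k}$ on $[-k,k]^2$;

(W2) the function $2^{-k}x^2+U_{s,\theta}/N_s$ is convex on $[0,1]^2$.

The uniform bounds on $\rho_\theta$ give (W1) for large $N_s$. As for (W2), by (3) the function $U=U_{s,\theta}$ satisfies, on the square,

$$U_{yy}\ge0,\qquad U_{xy}^2\le4(b_s')^2\,U_{yy},\qquad|U_{xx}|\le|(b_s^2)''| .$$

So the Hessian of $\Lambda x^2+U$ is positive semidefinite if $2\Lambda\ge\max_{[0,1]}\big(4(b_s')^2+|(b_s^2)''|\big)$. It suffices to take $N_s\ge2^k\Lambda$.

*The instances.* A *scaling* is a family $\ell=(\ell_s)\in\mathbb N^\Sigma$ with $\ell_\emptyset=1$ and $\ell_{si}>\ell_s$ for all $s$ and $i$. In particular, $\ell_s>|s|$. The scalings form a closed set $\mathcal L\subseteq\mathbb N^\Sigma$. For a tree $T$ and a scaling $\ell$, define

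$$f_{T,\ell}(x,y)\triangleq x^2+\sum_{s\in T\cup T_*}\frac{b_s(x)^2}{N_s}\,\rho_{1/(4\ell_s)}(y). \tag{5}$$

The tree will determine the solutions, and the scaling will determine the growth. To describe the latter, define $w_{\beta,\ell}\in\mathbb N^{\mathbb N}$ by

$$w_{\beta,\ell}(j)\triangleq N_{\beta|m}\qquad\text{for }\ \ell_{\beta|(m-1)}\le j<\ell_{\beta|m},\quad m\in\mathbb N . \tag{6}$$

With a gauge $\gamma$ we associate the nondecreasing sequence $g_\gamma(j)\triangleq1/(j\,\gamma(1/j))$.

**Proposition 4.3** *The following assertions hold:*

*(i) $(T,\ell)\mapsto f_{T,\ell}$ is a continuous map into $\mathcal F^r$;*

*(ii) the solutions of $f_{T,\ell}$ are exactly the points $x_\beta$, where $\beta$ is a branch of $T$;*

*(iii) if $\beta$ is a branch of $T$ and $w_{\beta,\ell}(j)\le g_\gamma(j)$ for all large $j$, then $f_{T,\ell}$ has $\chi_r\gamma$-growth at $x_\beta$.*

**Proof.** (i) By (W1), the series converges in $C^r(\mathbb R^2)$, uniformly in $(T,\ell)$. The term indexed by $s$ depends only on $\ell_s$ and on whether $s\in T$, so the map is continuous. Convexity in $y$ is clear. Joint convexity on the square follows from (W2) and $\sum_k2^{-k}=1$.

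(ii) All terms of the series are nonnegative and vanish at $y=0$. Thus $\varphi(x)=x^2$ and $S(x)=[0,\psi(x)]$, where

$$\psi(x)=\inf\Big\{\frac1{4\ell_s}\ \Big|\ s\in T\cup T_*,\ b_s(x)\ne0\Big\}.$$

Taking $x\in J_s$ for long nodes $s\in T_*$ shows that $v=0$.

For fixed $x$, the nodes $s$ with $b_s(x)\ne0$ are initial segments of one another. Hence $\psi(x)=0$ if and only if infinitely many of them lie in $T\cup T_*$. This means that $x=x_\beta$ for a branch $\beta$ of $T\cup T_*$, that is, of $T$.

(iii) Choose $C$ such that $w_{\beta,\ell}(j)\le Cg_\gamma(j)$ for all $j$. Let $1/(j+1)<y\le1/j$, and let $m$ correspond to $j$ in (6). Then $y>1/\ell_{\beta|m}$. Keeping only the term $s=\beta|m$ in (5) and using (4), we get

$$f_{T,\ell}(x_\beta,y)-\varphi(x_\beta)\ge\frac{y\,\chi_r(y)}{15\,w_{\beta,\ell}(j)}\ge\frac{y\,\chi_r(y)\,j\,\gamma(1/j)}{15\,C}\ge\frac{\chi_r(y)\,\gamma(y)}{15\,C}.$$

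The last step uses the monotonicity of $\gamma(t)/t$. Since $S(x_\beta)=\{0\}$, this is (2). □

### 4.3 Proof of Theorem 4.2

We use three classical facts.

(F1) Every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection. If it is nonempty, it is also a continuous image of $\mathbb N^{\mathbb N}$ [11, Theorem 13.7].

(F2) For every Borel subset $D$ of a Polish space, some Borel set $B\subseteq\{0,1\}^{\mathbb N}$ is not the preimage of $D$ under any continuous map. Indeed, $D$ and its continuous preimages belong to one class $\mathbf\Sigma^0_\alpha$ with $\alpha$ countable, and no such class contains all Borel subsets of $\{0,1\}^{\mathbb N}$ [11, Theorem 22.4].

(F3) The trees that have a branch form a complete analytic set [11, Theorem 27.1].

We will show that a method fails on some instance for every scaling. This alone says nothing about growth, because the failing branch changes with the scaling. The next proposition, proved in appendix A, closes this gap.

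**Proposition 4.4** *Let $E\subseteq\mathbb N^{\mathbb N}\times\mathcal L$ be a Borel set whose projection onto $\mathcal L$ is all of $\mathcal L$. Then there is a gauge $\gamma^*$ such that, for each gauge $\gamma$ that does not dominate $\gamma^*$, some $(\beta,\ell)\in E$ satisfies $w_{\beta,\ell}(j)\le g_\gamma(j)$ for all large $j$.*

For assertion (i) of the theorem, put $D=\{f\in\mathcal F^r\mid A(f)<1/2\}$. For assertion (ii), let $D$ be the given criterion and take $\eta=1/4$. In both cases choose $B$ by (F2).

Apply (F1) to $B$ and to its complement, and prefix the sequences in the two closed sets by $1$ and $2$, respectively. This gives a closed set $Q\subseteq\{\beta\in\mathbb N^{\mathbb N}\mid\beta_1\in\{1,2\}\}$ and a continuous bijection $\pi:Q\to\{0,1\}^{\mathbb N}$ such that

$$\pi(\beta)\in B\iff\beta_1=1 .$$

For $\xi\in\{0,1\}^{\mathbb N}$ consider the tree

$$T(\xi)\triangleq\{\beta|m\ :\ \beta\in Q,\ m\ge0,\ \pi(\beta)|m=\xi|m\}.$$

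Whether $s\in T(\xi)$ depends on finitely many entries of $\xi$, so $\xi\mapsto T(\xi)$ is continuous.

Clearly $\pi^{-1}(\xi)$ is a branch of $T(\xi)$. Conversely, every branch $\beta$ is a limit of points $\beta^m\in Q$ with $\pi(\beta^m)\to\xi$, so that $\beta\in Q$ and $\pi(\beta)=\xi$. Thus $\pi^{-1}(\xi)$ is the only branch.

(i) Let $E$ be the set of all $(\beta,\ell)\in Q\times\mathcal L$ for which exactly one of the statements

$$\beta_1=1,\qquad\qquad f_{T(\pi(\beta)),\ell}\in D$$

is true. This set is Borel. Every scaling $\ell$ occurs in it, since otherwise $B$ would be the preimage of $D$ under the continuous map $\xi\mapsto f_{T(\xi),\ell}$.

Take $\gamma^*$ from Proposition 4.4. Given $\gamma$, take the corresponding pair $(\beta,\ell)\in E$ and put $f=f_{T(\pi(\beta)),\ell}$. By Proposition 4.3, $f$ has the unique solution $x_\beta$ and has $\chi_r\gamma$-growth there. If $\beta_1=1$, then $x_\beta<\eta$ and $A(f)\ge1/2$. If $\beta_1=2$, then $x_\beta>1-\eta$ and $A(f)<1/2$. In both cases $|A(f)-x_\beta|>1/2-\eta$.

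(ii) Obtain $T'(\xi)$ from $T(\xi)$ by deleting the nodes with first entry $2$. The problem $f_{T'(\xi),\ell}$ is uniquely solvable if $\xi\in B$, and unsolvable otherwise. Since $D$ contains only solvable problems, its preimage under $\xi\mapsto f_{T'(\xi),\ell}$ lies in $B$. By the choice of $B$, the inclusion is proper. Hence every scaling occurs in the Borel set

$$E=\{(\beta,\ell)\in Q\times\mathcal L\mid\beta_1=1,\ f_{T'(\pi(\beta)),\ell}\notin D\}.$$

Propositions 4.4 and 4.3 now give the claim.

(iii) By (1) and Lemma 4.1, the pairs $(f,x)$ with $\psi(x)\le v$ form a Borel set. Its projection, the set of solvable problems, is therefore analytic. For any fixed $\ell$, its preimage under the continuous map $T\mapsto f_{T,\ell}$ is the set in (F3). □

**Remark 4.5** Randomization does not help. Let $A(f,\omega)$ be jointly Borel, with a random seed $\omega$. The set $D=\{f\mid\mathbb P(A(f,\omega)<1/2)>1/2\}$ is Borel. With this set, the proof of (i) gives an instance on which the error exceeds $1/2-\eta$ with probability at least $1/2$. □

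## 5 The dichotomy at a glance

**Theorem 5.1** *For an arbitrary set $\Gamma$ of gauges, the following assertions are equivalent:*

*(a) some gauge $\gamma_0$ is dominated by every $\gamma\in\Gamma$;*

*(b) there are tolerances $\varepsilon_j\searrow0$ such that, for every problem in $\mathcal C(\Gamma)$ of any dimension, all accumulation points of optimal points of* (P$_k$) *solve* (PBP)*;*

*(c) some method has worst case error less than $1/2$ on the uniquely solvable problems in $\mathcal F^1\cap\mathcal C(\Gamma)$;*

*(d) some existence criterion contains all uniquely solvable problems in $\mathcal F^1\cap\mathcal C(\Gamma)$.*

*If $\Gamma$ is closed under multiplication by $e^{-1/t}$, then $\mathcal F^1$ may be replaced by $\mathcal F^\infty$.*

**Proof.** Under (a) we have $\mathcal C(\Gamma)\subseteq\mathcal C(\{\gamma_0\})$. Proposition 3.2 with $\varepsilon_j=\gamma_0(1/j)$ then gives (b). It also gives (d) with $D=\{f\mid\sup_k\tau_k<\infty\}$, which is Borel by Lemma 4.1.

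Assume (b). By Lemma 4.1, the smallest optimal point $x^k(f)$ of (P$_k$) is lower semicontinuous in $f$. So $A(f)=\liminf_kx^k(f)$ is a method. Its value is an accumulation point of $(x^k(f))$, and (c) holds with error zero.

Assume (c), with worst case error at most $1/2-\eta$ for some $\eta\in(0,1/2)$, or assume (d). Let $\gamma^*$ be the gauge from Theorem 4.2 (i) or (ii), respectively, with $r=1$. A gauge in $\Gamma$ that does not dominate $\gamma^*$ would yield an instance contradicting the assumption. Hence (a) holds with $\gamma_0=\gamma^*$.

The same arguments apply for $r=\infty$ if $\chi_\infty\gamma\in\Gamma$ for all $\gamma\in\Gamma$. □

**Example 5.2** Every countable family $\{\gamma_1,\gamma_2,\dots\}$ satisfies (a), with $\gamma_0(t)=\min_{i\le1/t}\gamma_i(t)$ for $t>0$.

In contrast, let $\Gamma$ consist of the gauges that satisfy $\gamma(t)\ge t^2$ along some sequence of points tending to zero. Given any gauge $\gamma_0$, put $t_0=1$ and choose

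$$0<t_k<\min\Big\{\frac{t_{k-1}}2,\ \frac{\gamma_0(t_{k-1}/2)}{k}\Big\}.$$

Define $\gamma(t)=t_k\,t$ on $[t_k,t_{k-1})$, with $\gamma(0)=0$ and $\gamma(1)=1$. Then $\gamma\in\Gamma$, while $\gamma/\gamma_0\le1/k$ at $t_{k-1}/2$. So (a) fails.

Thus quadratic growth at all small distances allows exact solution. If quadratic growth is only known along an unspecified sequence of distances, then no method on $\mathcal F^1$ beats the constant answer $1/2$ in the worst case. □

## 6 Final remarks

Under the blanket assumptions alone, no Borel method can improve the conclusion of [13, Theorem 3.5] from minimal points of $\operatorname{cl}\psi$ to minimal points of $\psi$. This remains so for $C^\infty$ data, a jointly convex lower level and a unique solution. Likewise, no Borel condition on the data is both necessary and sufficient for solvability. The optimistic problem behaves differently: it amounts to minimizing $F$ over the compact graph of $S$, and it is always solvable in this setting, cf. [9].

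The lower bound concerns the existence and the location of exact solutions. The infimum and nearly optimal points remain accessible through (PBP$_\varepsilon$). The positive result is asymptotic, requires global solutions of (P$_k$), and gives no bound on running time.

For $C^1$ data, Theorem 5.1 covers every family of gauges. For $C^\infty$ data our construction loses the fixed factor $e^{-1/t}$, and the equivalence is proved only for families that absorb this factor.

## Appendix

## A Proof of Proposition 4.4

Call a subset of $\mathbb N^{\mathbb N}$ *thin* if it is covered by countably many closed sets, none of which contains a bounded sequence. Subsets and countable unions of thin sets are thin. Put

$$W\triangleq\{w_{\beta,\ell}\mid(\beta,\ell)\in E\}.$$

*Step 1: $W$ is not thin.* Let $K_1,K_2,\dots$ be closed sets without bounded sequences. We construct a scaling $\ell$ by recursion on the length of the nodes, starting from $\ell_\emptyset=1$.

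Let $|s|=m\ge1$, and let $s^-$ be $s$ without its last entry. By (6), the values of $\ell$ already chosen determine $w_{\beta,\ell}(j)$ for $j<\ell_{s^-}$, and these entries are the same for all $\beta$ extending $s$. Continue this finite sequence by the constant $N_s$. The result is bounded, so it does not lie in $K_m$. As $K_m$ is closed, we can choose $\ell_s>\ell_{s^-}$ so large that no element of $K_m$ agrees with it at all indices $j<\ell_s$.

For this scaling we have $w_{\beta,\ell}\notin K_m$ for all $\beta$ and all $m$. By assumption, $(\beta,\ell)\in E$ for some $\beta$. Hence the sets $K_m$ do not cover $W$.

*Step 2: the threshold.* The entry $w_{\beta,\ell}(j)$ depends only on $\beta|j$ and on the values of $\ell$ at its initial segments. So $(\beta,\ell)\mapsto w_{\beta,\ell}$ is continuous. By (F1), $W=h(\mathbb N^{\mathbb N})$ for some continuous map $h$.

For $u\in\Sigma$, let $[u]$ be the set of infinite sequences extending $u$. Let $O$ be the union of all $[u]$ for which $h([u])$ is thin, and put

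$$Z\triangleq\mathbb N^{\mathbb N}\setminus O,\qquad R\triangleq\{u\in\Sigma\mid[u]\cap Z\ne\emptyset\}.$$

The set $h(O)$ is thin. By Step 1, $Z$ is nonempty, and so $\emptyset\in R$.

Let $u\in R$. Then $h([u])$ is not thin, and hence neither is $h([u]\cap Z)$. The closure of the latter set therefore contains a bounded sequence $e_u$. Put $\mu(u)\triangleq\max_je_u(j)$.

For $\nu\in\mathbb N$, choose $\zeta\in[u]\cap Z$ such that $h(\zeta)$ agrees with $e_u$ in the first $\nu$ entries. By continuity, $\zeta$ has an initial segment $u\langle\nu\rangle$, longer than $u$, on whose extensions these entries of $h$ do not change. Thus $u\langle\nu\rangle\in R$ and

$$h(\zeta')(j)\le\mu(u)\qquad\text{for all }\zeta'\in[u\langle\nu\rangle]\text{ and }j\le\nu. \tag{7}$$

Since $R$ is countable, there is a nondecreasing $g^*\in\mathbb N^{\mathbb N}$ such that, for each $u\in R$,

$$\mu(u\langle\nu\rangle)\le g^*(\nu)\qquad\text{for all large }\nu. \tag{8}$$

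Define the gauge $\gamma^*$ by $\gamma^*(0)=0$ and $\gamma^*(t)=t/g^*(j+1)$ for $1/(j+1)<t\le1/j$.

*Step 3: an element of $W$ below $g_\gamma$.* Let $\gamma$ be a gauge that does not dominate $\gamma^*$. For $1/(j+1)<t\le1/j$ we have $\gamma(t)\ge t/g_\gamma(j+1)$. If $g_\gamma(\nu)<g^*(\nu)$ held for all large $\nu$, then $\gamma\ge\gamma^*$ near zero, and $\gamma$ would dominate $\gamma^*$. Hence $g_\gamma(\nu)\ge g^*(\nu)$ for infinitely many $\nu$.

Put $u_0=\emptyset$ and $\nu_0=0$. Given $u_{k-1}\in R$, this observation and (8) provide $\nu_k>\nu_{k-1}$ such that

$$u_k\triangleq u_{k-1}\langle\nu_k\rangle\quad\text{satisfies}\quad\mu(u_k)\le g_\gamma(\nu_k).$$

The nodes $u_k$ are initial segments of a single $\zeta\in\mathbb N^{\mathbb N}$. Let $w=h(\zeta)\in W$.

Let $k\ge1$ and $\nu_k<j\le\nu_{k+1}$. Since $\zeta\in[u_k\langle\nu_{k+1}\rangle]$, inequality (7) and the monotonicity of $g_\gamma$ give

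$$w(j)\le\mu(u_k)\le g_\gamma(\nu_k)\le g_\gamma(j).$$

Thus $w(j)\le g_\gamma(j)$ for all $j>\nu_1$. As $w=w_{\beta,\ell}$ for some $(\beta,\ell)\in E$, the proposition follows. □
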